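# Tight Linear Convergence of Block Decomposition for Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The block decomposition algorithm of Yuan, Shen and Zheng repeatedly solves a sparse optimization problem exactly on $k$ of its $n$ coordinates. Under a sparsity constraint, its known linear rate stops at an additive error. We remove this error for the unmodified algorithm and show that the resulting rate is optimal. The bounds hold from every feasible start, need only restricted strong convexity and smoothness, and do not relax the sparsity level $s$. Let $\kappa$ be the condition number and $\omega$ the ratio of the smoothness constant to the proximal parameter. For large $n$, uniformly random working sets reach the value of a proximal block-$k$ stationary point, up to $\epsilon$, within
$$O\big(\tfrac nk\,\kappa\log\tfrac1\epsilon+s\kappa\omega\,C_n^k\big)$$
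expected iterations. A matching construction shows that the second term is optimal up to an absolute constant. If every iterate is refitted on its support, an exact stationary point is reached in $O(s\kappa\omega\,C_n^k)$ expected iterations, which is also optimal.

## 1. Introduction

We study the problem
$$\boxed{\min_x\ F(x)\triangleq f(x)+\lambda\|x\|_0,\quad s.t.\ \|x\|_0\le s,}\tag{1}$$
where $x\in\mathbb R^n$, $\lambda\ge0$ and $s\in[n]$. We set $F=\infty$ at infeasible points. The choice $\lambda=0$ gives the sparsity constrained problem, and $s=n$ gives the sparse regularized problem.

Yuan, Shen and Zheng [1] introduced a block decomposition algorithm for both problems. For $\lambda=0$, a $\sigma$-strongly convex $f$ and a proximal parameter $\theta$, their Theorem 1 states that
$$\mathbb E[F(x^t)-F(\bar x)]\le\alpha^t\big(F(x^0)-F(\bar x)\big)+\frac{\tau}{2\theta}\frac{\alpha}{1-\alpha},\qquad \alpha=\frac{n\theta}{n\theta+k\sigma}.\tag{2}$$
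Here $\bar x$ is a block-$k$ stationary point and $\tau$ bounds $\|\nabla f(x^t)\|^2$. A similar bound is given for the distance to $\bar x$. The last term of (2) equals $n\tau/(2k\sigma)$, which by strong convexity is at least $F(x^0)-\inf f$. So (2) never guarantees an improvement on the initial gap. We now compare our results with the other guarantees that we know.

**▶ Block Decomposition Methods.** The bounds in [1] for the regularized problem grow with the initial gap divided by $\lambda$. Yuan [2] extends the method to nonsmooth objectives, obtaining sublinear rates for approximate stationarity and global bounds that retain an additive error. **♠** Our bounds have no additive error, and the initial gap enters the iteration count only through a logarithm.

**▶ Coordinate Descent and Local Search.** Beck and Eldar [3] study coordinate-wise minima under a sparsity constraint. For the regularized problem, Lu [4] and Patrascu and Necoara [5] prove linear rates for hard thresholding and for single-coordinate updates, charging each support change to a fixed decrease of the objective. Hazimeh and Mazumder [6] prove an asymptotic linear rate for coordinate descent and finite termination for multi-coordinate swaps. **♠** We obtain a global rate for every $k\ge2$. This includes the constrained problem, where a support change can bring an arbitrarily small decrease.

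**▶ Thresholding and Greedy Pursuit.** Linear rates without an additive error are known when the iterates are compared with much sparser vectors. The ratio of the two sparsity levels is of order $\kappa^2$ in [7] and of order $\kappa$ in [8, 9]. A ratio $\kappa^{1-\gamma}$ is conditionally unattainable in polynomial time [10]. **♠** We keep a single sparsity level and, as in [1], compare with a block stationary point.

**Contributions.** **(i)** We prove linear convergence without an additive error, in both objective value and distance (Theorem 1). **(ii)** We show that the rate is optimal up to an absolute constant, jointly in $n,k,s,\kappa$ and $\theta$ (Theorem 2). **(iii)** We show that the stationarity notion in Theorem 1 cannot be replaced by that of [1], or by the limit of the iterates (Section 3).

**Notations.** We write $C_n^k$ for the binomial coefficient, $\bar B=[n]\setminus B$ and $r_+=\max(r,0)$. The vector $x_B$ agrees with $x$ on $B$ and vanishes elsewhere. We fix a global minimizer $x^*$ of (1) and put $F^*=F(x^*)$ and $\Delta=F(x^0)-F^*$.

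Throughout, $f$ is differentiable, and its restriction to every coordinate subspace of dimension at most $2s$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. We take $2\le k\le n$, fix an analysis parameter $\eta\in(0,\theta]$, and define
$$\vartheta\triangleq\theta+2\eta,\qquad \bar L\triangleq L+\vartheta,\qquad \kappa\triangleq\bar L/\sigma\ge1,\qquad \omega\triangleq\bar L/\eta\ge3 .$$
The abstract refers to the case $\eta=\theta$.

## 2. The Block Decomposition Algorithm

We first recall the method of [1].

> **Algorithm 1.** Given $k$, $\theta>0$ and a feasible $x^0$, repeat for $t=0,1,\dots$
>
> (S1) Choose a working set $B$ with $|B|=k$.
>
> (S2) Let $x^{t+1}$ be a global minimizer of $F(z)+\frac\theta2\|z-x^t\|^2$ subject to $z_{\bar B}=x^t_{\bar B}$.

**▶ Gains and Refits.** For a feasible $x$ and $\nu\ge0$, the *$\nu$-gain* of a move from $x$ to $z$ is $F(x)-F(z)-\frac\nu2\|z-x\|^2$. Let $G_\nu(x,B)$ be the largest $\nu$-gain with $z_{\bar B}=x_{\bar B}$, and let $G_\nu(x)=\max_{|B|=k}G_\nu(x,B)$.

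The *refit* $y(x)$ is the minimizer of $f$ over the vectors supported in $S=\operatorname{supp}x$. The *excess* of $x$ is $a(x)=f(x)-f(y(x))$. Strong convexity gives
$$\tfrac\sigma2\|x-y(x)\|^2\le a(x)\le\tfrac1{2\sigma}\|\nabla f(x)_S\|^2.\tag{3}$$
A gradient step on $B\cap S$ with step size $1/\bar L$ shows that
$$\min\{G_\theta(x,B),a(x)\}\ge\tfrac1{2\bar L}\|\nabla f(x)_{B\cap S}\|^2.\tag{4}$$

**▶ Finding the Working Set.** Let $p,q\in(0,1]$. We call a strategy for (S1) *$(p,q)$-effective* if at every iterate $x$, conditionally on the past,
$$\mathbb E\,G_\theta(x,B)\ge p\,G_{\theta+\eta}(x),\qquad \mathbb E\min\{G_\theta(x,B),a(x)\}\ge q\,a(x)/\kappa.\tag{5}$$
The random strategy analyzed in [1] draws $B$ uniformly. It picks a best block with probability at least $1/C_n^k$, and it includes each coordinate with probability $k/n$. By (3) and (4), it satisfies (5) with
$$p=1/C_n^k,\qquad q=k/n.$$

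## 3. Optimality Analysis

**Definition 1.** (Proximal Block-$k$ Stationary Point) A feasible $x$ is *$(k,\nu)$-stationary* if $G_\nu(x)=0$.

**Remarks.** **(i)** The case $\nu=0$ is the block-$k$ stationarity of [1]. The case $\nu=\theta$ describes the points that solve (S2) for every working set. **(ii)** A stationary point has zero gradient on its support, so it is its own refit. There are finitely many refits. Hence, on any given instance, the $(k,\vartheta)$-stationary and $(k,\theta)$-stationary points coincide once $\eta$ is small enough.

**A Running Example.** Take $n=k=2$, $s=1$, $\lambda=0$ and $f(x)=\frac12\|x-b\|^2$ with $b=(1,1+\theta+\zeta)$. Start at $x^0=(2,0)$. Step (S2) keeps the larger entry of $(b+\theta x^t)/(1+\theta)$. Thus $x^t=(\xi_t,0)$, with $\xi_t$ decreasing geometrically to $1$, for as long as $\theta(\xi_t-1)>\zeta$.

For $\zeta=0$ the limit is $(1,0)$, which is not $(2,0)$-stationary. So the proximal term in Definition 1 cannot be dropped.

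For $\zeta>0$ the limit is $(0,b_2)$, the only $(2,\theta)$-stationary point. The objective gap to this point exceeds $\theta$ for a time that tends to infinity as $\zeta\downarrow0$. So no uniform rate holds relative to the limit, or with $\eta=0$.

The analysis uses a length scale that changes along the run. For a feasible $x$ with support $S$, refit $y$ and excess $a$, put
$$g\triangleq\nabla f(y),\qquad \rho\triangleq\max\Big\{\frac{\|g\|_\infty}{2\bar L},\ \sqrt{\lambda/\bar L}\Big\}.$$
Note that $g_S=0$.

**Definition 2.** The point $x$ is *settled* if $a\le\sigma\rho^2/(200\omega^2)$. It is *locked* if, in addition, $y$ has support exactly $S$ and is $(k,\vartheta)$-stationary.

The next result says that a settled point that is not locked has a gain of order $\eta\rho^2$. Its first step compares the smallest nonzero entry with the largest gradient entry, as in [3].

**Proposition 1. Gain at a Settled Point.** *Let $x$ be settled.*

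**(a)** *If $x$ is not locked, then $\rho>0$ and $G_{\theta+\eta}(x)\ge\eta\rho^2/16$.*

**(b)** *If $x$ is locked and (S2) moves it to a point $x'$ with a different support, then $F(x')<F(y)$.*

*Proof.* If $\rho=0$, then $x=y$, $g=0$ and $\lambda=0$. In that case $x$ is the unique global minimizer, so it is locked and does not move. Assume now that $\rho>0$, and put $w=x-y$. By (3), $\|w\|\le\rho/(10\omega)$.

*Step 1. Suppose that $0<|x_i|<\rho$ for some $i$, or that $|S|<s$ and $\lambda<\bar L\rho^2$. Then $G_\vartheta(x)\ge\bar L\rho^2/3$.*

Apply smoothness at $y$, using $f(y)\le f(x)$ and $\langle g,w\rangle=0$. The $\vartheta$-gain of a move to a feasible point $x+d$ is then at least
$$-\langle g,d\rangle-\tfrac{\bar L}2\big(\|d\|+\tfrac\rho{10}\big)^2+\lambda\big(\|x\|_0-\|x+d\|_0\big).$$
If $\lambda=\bar L\rho^2$, we delete the small entry and gain at least $(1-1.1^2/2)\bar L\rho^2$.

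Otherwise some $j\notin S$ has $|g_j|=2\bar L\rho$, and we set $d_j=-g_j/\bar L$. If $|S|<s$, this insertion gains at least $(4-2.1^2/2-1)\bar L\rho^2$. If $|S|=s$, we also delete the small entry and gain at least $(4-(\sqrt5+0.1)^2/2)\bar L\rho^2$. All three constants exceed $1/3$, and each move changes at most two coordinates.

*Step 2. Suppose that $|y_i|\ge\rho/2$ for all $i\in S$, and that $|S|=s$ or $\lambda=\bar L\rho^2$. Then every $z$ with $\operatorname{supp}z\ne S$ and $F(z)\le F(x)$ satisfies $\|z-y\|\ge0.49\rho$.*

This is clear if $z$ vanishes somewhere on $S$. Otherwise $z$ has $m\ge1$ additional nonzero entries, so $|S|<s$ and $\lambda=\bar L\rho^2$. By convexity,
$$\lambda m\le f(x)-f(z)\le a-\langle g,z-y\rangle\le\tfrac{\lambda}{200}+2\bar L\rho\sqrt m\,\|z-y\|,$$
which gives the claim.

**(a)** If Step 1 applies, we are done. If it does not, the hypotheses of Step 2 hold, and in particular $\operatorname{supp}y=S$. As $x$ is not locked, there is a $d$ with $\|d\|_0\le k$ and
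$$F(y+d)+\tfrac\vartheta2\|d\|^2<F(y)\le F(x).$$
The support of $y+d$ differs from $S$ because $y$ is the refit. Hence $\|d\|\ge0.49\rho$ and $\|w\|\le0.205\|d\|/\omega$.

Let $B=\operatorname{supp}d$ and $z=y+d+w_{\bar B}$. Then $z$ has the same support as $y+d$, and $z-x=d-w_B$. Smoothness on the coordinates $S\cup\operatorname{supp}z$, together with $g_S=0$, gives
$$f(z)\le f(y+d)+L\|d\|\|w\|+\tfrac L2\|w\|^2 .$$
The $(\theta+\eta)$-gain of the move from $x$ to $z$ is therefore at least
$$\tfrac\eta2\|d\|^2-\bar L\big(\|d\|\|w\|+\tfrac12\|w\|^2\big)\ge0.28\,\eta\|d\|^2\ge\eta\rho^2/16 .$$

**(b)** The point $y$ is settled, has the same $\rho$, and satisfies $G_\vartheta(y)=0$. So Step 1 cannot apply to $y$, and the hypotheses of Step 2 hold. Thus $\|x'-x\|\ge0.49\rho-\|w\|\ge\rho/3$. By (S2),
$$F(x')\le F(y)+a-\theta\rho^2/18 .$$
This is less than $F(y)$, since $a\le\eta\rho^2/200$ and $\eta\le\theta$. ∎

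The same scale also controls the gap to the global optimum. Define the nondecreasing function
$$\Psi(r)\triangleq\sum_{i}\Big(2\bar Lr|x_i^*|-\tfrac\sigma2|x_i^*|^2\Big)_+ +\lambda s\,\mathbf 1[\bar Lr^2\ge\lambda],\qquad r\ge0.$$

**Proposition 2. Global Bounds.** *For every feasible $x$, the following hold.*

**(a)** *$F(x)-F^*\le a+\Psi(\rho)$, and $\Psi(\rho)\le3s\kappa\bar L\rho^2$.*

**(b)** *If $F(z)\le F(x)$, then $\sigma\|z-x\|^2\le12a+40s\kappa\bar L\rho^2$.*

**(c)** *$\sum_{j\in\mathbb Z}4^{-j}\Psi(2^{j+1})\le70s\kappa\bar L$.*

*Proof.* For a feasible $z$, strong convexity at $y$ gives
$$F(x)-F(z)\le a+\lambda s+2\bar L\rho\|z_{\bar S}\|_1-\tfrac\sigma2\|z-y\|^2.\tag{6}$$

**(a)** Take $z=x^*$ in (6) and use $\|z-y\|\ge\|z_{\bar S}\|$ and $\lambda\le\bar L\rho^2$. The sum in $\Psi(\rho)$ has at most $s$ nonzero terms, each at most $2\kappa\bar L\rho^2$.

**(b)** We have
$$2\bar L\rho\|z_{\bar S}\|_1\le2\bar L\rho\sqrt s\,\|z-y\|\le4s\kappa\bar L\rho^2+\tfrac\sigma4\|z-y\|^2 .$$
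So (6) yields $\sigma\|z-y\|^2\le4a+20s\kappa\bar L\rho^2$. Combine this with $\sigma\|x-y\|^2\le2a$.

**(c)** A coordinate with $x_i^*\neq0$ contributes at most $4\bar L|x_i^*|2^{-j}$ to the $j$-th term, and it contributes only when $2^{-j}<8\kappa/|x_i^*|$. Its total is at most $64\kappa\bar L$. If $\lambda>0$, the last part of $\Psi$ contributes only when $4^{-j}\le4\bar L/\lambda$, for a total of at most $16s\bar L/3$. ∎

**Remarks.** The magnitudes $|x_i^*|$ cancel in (c). Iteration counts that are independent of the signal magnitudes are known for greedy pursuit under restricted isometry conditions [11, 12], and those results motivated this estimate.

## 4. Convergence Analysis

**Theorem 1. Linear Convergence without an Additive Error.** *Run Algorithm 1 with a $(p,q)$-effective strategy, and let*
$$N\triangleq\frac{16s\kappa\omega}{p}+\frac{200s\kappa^3\omega^2}{q},\qquad \alpha\triangleq1-\frac1{4N}.$$
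*There is a $(k,\vartheta)$-stationary point $\bar x$, determined by the run, that is a global minimizer or has the same support as some iterate, and for which (a) and (b) hold.*

**(a)** *For every $t\ge0$,*
$$\mathbb E\big[(F(x^t)-F(\bar x))_+\big]\le\alpha^t\Delta,\qquad \mathbb E\big[\sigma\|x^t-\bar x\|^2\,\mathbf 1[F(x^t)\ge F(\bar x)]\big]\le41N\alpha^t\Delta .$$

**(b)** *For $0<\epsilon\le\Delta$, the first time $T_\epsilon$ at which $F(x^t)\le F(\bar x)+\epsilon$ satisfies*
$$\mathbb E\,T_\epsilon\le\frac{2\kappa}{q}\Big(1+\ln\frac\Delta\epsilon\Big)+140N .$$

**(c)** *Suppose instead that every iterate, including $x^0$, is replaced by its refit. Then the expected number of iterates that are not exactly $(k,\vartheta)$-stationary is at most $2240\,s\kappa\omega/p$.*

*Proof.* Let $a_t$ and $\rho_t$ be the excess and scale of $x^t$. Put $\Delta_t=F(x^t)-F^*$ and $X_t=\Delta_t-\Delta_{t+1}$, so that $X_t\ge G_\theta(x^t,B)$. Let $\mathbb E_t$ denote expectation given the run up to $x^t$.

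By (5), we always have $\mathbb E_tX_t\ge qa_t/\kappa$. If $x^t$ is not settled, this is at least $q\bar L\rho_t^2/(200\kappa^2\omega^2)$. If $x^t$ is settled but not locked, Proposition 1(a) and (5) give $\mathbb E_tX_t\ge p\bar L\rho_t^2/(16\omega)$. Hence, whenever $x^t$ is not locked,
$$a_t\le\tfrac N{200}\,\mathbb E_tX_t,\qquad s\kappa\bar L\rho_t^2\le N\,\mathbb E_tX_t.\tag{7}$$

Let $t_0$ be the first time at which the iterate is locked. Set $\bar x=y(x^{t_0})$ if $t_0<\infty$, and $\bar x=x^*$ otherwise. Define
$$\delta_t=\begin{cases}\Delta_t,&t<t_0,\\ (F(x^t)-F(\bar x))_+,&t\ge t_0,\end{cases}\qquad Y_t=\delta_t-\delta_{t+1}.$$
The value $\delta_t$ is determined by the run up to $x^t$. It is nonincreasing in $t$, and $(F(x^t)-F(\bar x))_+\le\delta_t\le\Delta$.

**(a)** There are three cases.

*Case $t<t_0$.* Here $Y_t\ge X_t$ and $F(\bar x)\le F(x^t)$. Proposition 2(a), Proposition 2(b) and (7) give
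$$\delta_t\le4N\,\mathbb E_tY_t,\qquad \sigma\|x^t-\bar x\|^2\le41N\,\mathbb E_tX_t\le41N\delta_t .$$

*Case $t\ge t_0$ and $F(x^t)\ge F(\bar x)$.* A step that preserves the support keeps a locked point locked. By Proposition 1(b), the support has therefore not changed since time $t_0$. Hence $\delta_t=a_t$ and $Y_t=\min(X_t,a_t)$. By (5) and (3),
$$\mathbb E_tY_t\ge q\delta_t/\kappa,\qquad \sigma\|x^t-\bar x\|^2\le2\delta_t.\tag{8}$$

*Case $t\ge t_0$ and $F(x^t)<F(\bar x)$.* Here $\delta_t=0$.

In every case $\mathbb E_t\delta_{t+1}\le\alpha\delta_t$. Thus $\mathbb E\delta_t\le\alpha^t\Delta$, and both inequalities follow.

**(b)** Call an iteration $t$ *slow* if $x^t$ is not locked and $a_t<\Delta_t/2$. By Proposition 2(a), a slow iteration has $\rho_t>0$ and $\Delta_t\le2\Psi(\rho_t)$.

Consider the slow iterations with $2^j\le\rho_t<2^{j+1}$. Their total decrease is at most the gap $\Delta_t$ at the first of them, which is at most $2\Psi(2^{j+1})$. By Proposition 2(c), every run satisfies
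$$\sum_{t\text{ slow}}\frac{X_t}{\rho_t^2}\le140s\kappa\bar L.\tag{9}$$
Taking expectations and using (7), we find that the expected number of slow iterations is at most $140N$.

At every other iteration, $\mathbb E_tY_t\ge q\delta_t/(2\kappa)$. For $t<t_0$ this follows from $a_t\ge\Delta_t/2$, and for $t\ge t_0$ it follows from (8) or from $\delta_t=0$. Moreover, every run satisfies
$$\sum_{t:\ \delta_t>\epsilon}\frac{Y_t}{\delta_t}\le1+\ln\frac\Delta\epsilon .$$
Indeed, a term with $\delta_{t+1}>\epsilon$ is at most $\ln(\delta_t/\delta_{t+1})$, and the remaining term, if there is one, is at most $1$. So the expected number of iterations that are not slow and have $\delta_t>\epsilon$ is at most $\frac{2\kappa}q(1+\ln\frac\Delta\epsilon)$. Since $T_\epsilon\le|\{t:\delta_t>\epsilon\}|$, the claim follows.

**(c)** Refitting does not increase $F$, so (9) still holds. Now $a_t=0$ for all $t$. An iterate that is not stationary is therefore settled, not locked, and slow, and it has $\mathbb E_tX_t\ge p\bar L\rho_t^2/(16\omega)$. Taking expectations in (9) gives the bound. ∎

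**Remarks.** **(i)** Part (a) replaces both inequalities of [1, Theorem 1]. The positive part and the indicator exclude only those runs that have already reached a point strictly better than $\bar x$. **(ii)** If every $(k,\vartheta)$-stationary point is a global minimizer, then (a) is linear convergence to $F^*$. **(iii)** For the random strategy, the first term in (b) has the usual order $\frac nk\kappa\log\frac1\epsilon$ of randomized block descent on a convex problem. The additional cost $140N$ is independent of $\epsilon$, $\lambda$, $x^0$ and the magnitudes of the entries of $x^*$.

For the random strategy and large $n$, we have $N=(16+o(1))\,s\kappa\omega\,C_n^k$. Our $\alpha$ is thus closer to $1$ than the one in (2). The next theorem, proved in the Appendix, shows that this is unavoidable once the additive error is removed.

**Theorem 2. A Matching Lower Bound.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $\lambda=0$, $0<\sigma\le1/36$, $L=1+\sigma$ and $0<\eta=\theta\le10^{-4}/k^2$. For all sufficiently large $s$, and then all sufficiently large $n$, there are a $\sigma$-strongly convex $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient and a feasible $x^0$ with $\Delta>0$ for which the following hold.*

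**(a)** *Under the random strategy, with probability at least $1/2$,*
$$F(x^t)-F^*\ge\Delta/2\quad\text{for all }t\le c_0\,s\kappa\omega\,C_n^k,$$
*and every $(k,\vartheta)$-stationary point that has the same support as some iterate is a global minimizer.*

**(b)** *With refitting, every strategy needs at least $c_0s\kappa\omega$ iterations to reach a $(k,\vartheta)$-stationary point. The random strategy needs at least $c_0s\kappa\omega\,C_n^k$ iterations in expectation.*

**Remarks.** For every choice of $\bar x$ allowed in Theorem 1, part (a) gives $\mathbb E(F(x^t)-F(\bar x))_+\ge\Delta/4$ up to time $c_0s\kappa\omega\,C_n^k$. So, for the random strategy, the quantity $1-\alpha$, the term $140N$ and the bound in Theorem 1(c) are all optimal up to absolute constants in this range of parameters.

## 5. Discussions

**▶ The regularized problem.** The factor $C_n^k$ is also necessary when $s=n$. Take $x^0=0$, $\theta=1/(8k)$, $\lambda=k/(k+1)$ and
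$$f(x)=\tfrac12\|x\|^2-\tfrac1{4k}\Big(\sum_{i\le k}x_i\Big)^2-\sum_{i\le k}x_i .$$
Coordinates beyond $k$ never help. Activating $j\ge1$ of the first $k$ coordinates has best $\nu$-gain
$$\frac{j}{2+2\nu-j/k}-\lambda j .$$
For $0<\nu\le3\theta$, this is positive if $j=k$ and negative otherwise. The random strategy therefore stays at the non-stationary origin until it draws $B=[k]$, which takes $C_n^k$ iterations in expectation.

For fixed $k$ and $\epsilon$, the bound of [1, Theorem 3(b)] is $O(n^2\log n)$ on this instance, if $\min|x^0|$ there is taken over the nonzero entries. That bound therefore cannot hold as stated for $k\ge3$. Theorem 1 provides a valid replacement.

**▶ Other strategies.** The waiting time $C_n^k$ comes from uniform sampling, and Theorem 1 applies to any strategy that satisfies (5). We illustrate this with the random separation technique of Cai, Chan and Chan [13]. Fellows et al. [14] earlier exploited bounded degree to speed up local search on graphs.

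**Proposition 3.** *Let $f$ be convex and twice continuously differentiable. Suppose that we know a graph on $[n]$ of maximum degree at most $D\ge1$ such that $|\partial_{ij}f|\le\eta/(2k)$ everywhere for all nonadjacent $i\ne j$. Then there is a strategy with $p=(e(D+1))^{-k}$ and $q=\min(1,k/s)$. It solves $O(2^kn)$ convex problems in at most $k$ variables and one polynomial-size dynamic program.*

*Proof.* Mark each vertex independently with probability $1/(D+1)$. For each component $C$ of the marked subgraph with $|C|\le k$, and each $J\subseteq C$, maximize the score
$$f(x)-f(x+d_C)-\lambda(|J|-|S\cap C|)-\big(\tfrac\theta2+\tfrac\eta4\big)\|d_C\|^2$$
over the vectors $d_C$ supported in $C$ for which $x+d_C$ vanishes on $C\setminus J$. By dynamic programming, select at most one $J$ per component so as to maximize the total score. The selection must satisfy $\sum|C|\le k$ and $\sum(|J|-|S\cap C|)\le s-|S|$. Let $B$ be any block containing the selected components.

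For $d=\sum_Cd_C$ with $\|d\|_0\le k$, integrating the mixed second derivatives gives
$$\Big|f(x+d)-f(x)-\sum_C\big(f(x+d_C)-f(x)\big)\Big|\le\frac\eta{4k}\|d\|_1^2\le\frac\eta4\|d\|^2 .$$
Hence $G_\theta(x,B)$ is at least the best total score.

Now fix a block that attains $G_{\theta+\eta}(x)$. With probability at least $(D+1)^{-k}(1-\frac1{D+1})^{kD}\ge p$, all of its vertices are marked and none of its outside neighbors is. The block is then a union of components, and the same estimate shows that the best total score is at least $G_{\theta+\eta}(x)$.

Finally, compare $B$ with a block containing the $k$ largest entries of $|\nabla f(x)_S|$, and keep the one with the larger gain. By (3) and (4), this gives the stated $q$. ∎

For least squares with design matrix $A$, each row of the Hessian has norm at most $\|A\|^2$. We may therefore take $D=\lceil(2k\|A\|^2/\eta)^2\rceil$. The iteration counts in Theorem 1 then have no explicit dependence on $n$.

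## 6. Conclusions

Block decomposition converges linearly to the value of a proximal block-$k$ stationary point, with no additive error and no relaxation of the sparsity level. For uniformly random working sets in high dimension, the worst-case combinatorial cost is $\Theta(s\kappa\omega\,C_n^k)$ iterations. We have not determined whether the lower-order term $s\kappa^3\omega^2/q$ can be reduced, or whether quadratic objectives attain the lower bound.

## Appendix: Proof of Theorem 2

We force the support to slide along a line, one position at a time, with each shift requiring one particular working set. The objective is a smooth convex interpolant of prescribed points, in the spirit of [15].

### A. The Construction

Put
$$\beta=k^{-1/2},\qquad h=\frac1{96\sigma s},\qquad \gamma=24\theta\le\frac1{400k^2},\qquad T=\Big\lfloor\frac{hs^2}{64\gamma}\Big\rfloor,\qquad n_0=s+T .$$
As $s\to\infty$, both $h$ and $sh^2$ tend to $0$. For large $s$, the number $T$ is at least an absolute constant times $s/(\sigma\theta)$, and hence at least an absolute constant times $s\kappa\omega$. We take $s>k^2$ and $n\ge n_0$.

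For $i\in[s]$, let $\chi(i)\in\{0,1\}$ be the parity of $\min(\lfloor(i-1)/k\rfloor,\,k-2)$. Thus $\chi$ changes value $k-2$ times, at positions $k$ apart. Define the profile
$$v(i)=1+\beta\chi(i)+h\min(i,s+1-i)\quad(i\in[s]),\qquad v(i)=0\quad(i\notin[s]).$$
For $u=0,\dots,T$, define the *window* $S_u=\{u+1,\dots,u+s\}$ and the vector $c^u\in\mathbb R^n$ with
$$c^u_i=1+v(i-u)\quad(i\le n_0),\qquad c^u_i=0\quad(i>n_0).$$
For a probability vector $\pi$ on $\{0,\dots,T\}$, write $c^\pi=\sum_u\pi_uc^u$. The objective is
$$f(x)=\frac\sigma2\|x\|^2+\min_\pi\Big\{\frac12\|x-c^\pi\|^2-\gamma\sum_uu\,\pi_u\Big\}.$$
The second term is the Moreau envelope of a polyhedral convex function, so it is convex with $1$-Lipschitz gradient. Hence $f$ has the required constants.

Setting a nonzero coordinate beyond $n_0$ to zero strictly lowers $f$. Iterates that start with support in $[n_0]$ therefore keep their support in $[n_0]$, and we consider only such points.

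All the vectors $c^u$ have the same norm. For two indices $u$ and $l$, let $j=|S_u\setminus S_l|=\min(|u-l|,s)$. The three summands of $v$ contribute vectors of squared norm at most $2j$, $\beta^2kj=j$ and $2sh^2j^2$ to $c^u-c^l$. For $h\le1$ we obtain
$$\|c^u-c^l\|^2\le9j+6sh^2j^2,\qquad \|c^u-c^l\|_\infty\le3j.\tag{10}$$

### B. The Objective on Sparse Vectors

Let $E=(\sigma\|c^0\|^2+n_0-s)/(2+2\sigma)$.

**Lemma 1.** *Let $x$ be feasible with support $S$, and put $j_u=|S_u\setminus S|$. Let $l$ minimize $j_l$, and let $\pi$ attain the minimum in the definition of $f(x)$. Then*
$$f(x)\ge E-\gamma l+\frac14\sum_u\pi_uj_u+\frac14\big\|\big((1+\sigma)x-c^\pi\big)_S\big\|^2.\tag{11}$$

*Proof.* Completing the square gives
$$f(x)=\frac{\|((1+\sigma)x-c^\pi)_S\|^2+\sigma\|c^\pi\|^2+\|c^\pi_{\bar S}\|^2}{2+2\sigma}-\gamma\sum_uu\,\pi_u.\tag{12}$$
Any $j$ nonzero entries of $v$ sum to at least $j+hj^2/4$. Using $(1+r)^2\ge1+2r$, we get
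$$\|c^\pi_{\bar S}\|^2\ge n_0-s+\sum_u\pi_u\big(2j_u+\tfrac h2j_u^2\big).$$
Since $|S|\le s$, we have $|S\setminus S_l|\le j_l$, and so
$$\min(|u-l|,s)=|S_u\setminus S_l|\le j_u+j_l\le2j_u.\tag{13}$$
By (10), it follows that $\sigma\|c^u-c^l\|^2\le18\sigma j_u+24\sigma sh^2j_u^2\le\frac12j_u+\frac h4j_u^2$. Because the norms of the $c^u$ are equal,
$$\|c^\pi\|^2\ge\|c^l\|^2+2\langle c^l,c^\pi-c^l\rangle=\|c^0\|^2-\sum_u\pi_u\|c^u-c^l\|^2 .$$
Insert these estimates in (12) and use $2+2\sigma\le4$:
$$f(x)\ge E-\gamma l+\tfrac14\|((1+\sigma)x-c^\pi)_S\|^2+\sum_u\pi_u\Big(\tfrac38j_u+\tfrac h{16}j_u^2-\gamma(u-l)\Big).$$
If $|u-l|\le s$, then (13) gives $\gamma(u-l)\le2\gamma j_u\le j_u/8$. Otherwise $j_u\ge s/2$, and $\gamma(u-l)\le\gamma T\le hj_u^2/16$. In both cases the last bracket is at least $j_u/4$. ∎

Let $y^l=c^l_{S_l}/(1+\sigma)$. Choosing $\pi$ concentrated at $l$ shows that $f(y^l)\le E-\gamma l$. By Lemma 1, equality holds, $y^l$ is the refit on $S_l$, and $y^T$ is a global minimizer. We start at $x^0=y^0$, so that $\Delta=\gamma T$.

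### C. The Possible Moves

For $l<T$, let $B_l$ consist of the two coordinates in $S_l\triangle S_{l+1}$ and the $k-2$ coordinates $i\in S_l\cap S_{l+1}$ with $\chi(i-l)\ne\chi(i-l-1)$.

**Lemma 2.** *For large $s$, the following hold.*

**(a)** *For $l<T$, the point $y^l$ is not $(k,3\theta)$-stationary.*

**(b)** *If $x$ has support $S_l$ and excess below $2\gamma$, then the support of the next iterate is a window.*

**(c)** *If moreover the excess is below $\gamma$, then the support can change only to $S_{l+1}$, and only when $B=B_l$. The new excess is then below $2\gamma$.*

*Proof.* **(a)** Let $z$ equal $y^{l+1}$ on $B_l$ and $y^l$ elsewhere. Then $z$ has support $S_{l+1}$, and $\|z-y^{l+1}\|^2\le sh^2$. Smoothness gives $f(z)\le f(y^l)-\gamma+sh^2$. Also, for small $h$,
$$\|z-y^l\|^2\le(2+h)^2+(3+h)^2+k(\beta+h)^2\le15 .$$
The $3\theta$-gain is thus at least $24\theta-22.5\theta-sh^2$, which is positive for large $s$.

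**(b)** The next iterate $x'$ vanishes on at most $k$ coordinates of $S_l$. By (13), its nearest window has index at most $l+2k$. If its support is not a window, then every $j_u\ge1$, and (11) gives
$$f(x')\ge f(y^l)-2k\gamma+\tfrac14>f(y^l)+2\gamma>f(x).$$
This contradicts (S2).

**(c)** Suppose that $x'$ has support $S_u\ne S_l$. From $f(y^u)\le f(x')<f(y^l)+\gamma$ we get $m\triangleq u-l\ge1$. At most $k$ coordinates change, so $m\le k/2$. Both $x$ and $x'$ then have excess below $(m+1)\gamma\le k\gamma\le\beta^2/400$.

If $x$ has excess $a$, then (11) gives $\sum_r\pi_rj_r\le4a$, and (10) gives $\|c^\pi-c^l\|_\infty\le12a$. Using (11) once more,
$$|(1+\sigma)x_i-c_i^l|\le2\sqrt a+12a\le\beta/5\qquad(i\in S_l).$$
The same bound holds for $x'$ and $c^u$ on $S_u$.

There are $m(k-2)$ coordinates $i\in S_l\cap S_u$ with $\chi(i-l)\ne\chi(i-u)$. At each of them, $|c_i^l-c_i^u|\ge\beta-hm>2\beta/5$ for large $s$, so $x_i\ne x_i'$. The $2m$ coordinates of $S_l\triangle S_u$ also change. Hence at least $mk$ coordinates change, which forces $m=1$ and $B=B_l$. The new excess is below $(m+1)\gamma=2\gamma$. ∎

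### D. Counting Iterations

With refitting, the excess is always zero. By Lemma 2, the algorithm must pass through $y^0,\dots,y^T$ in order before it reaches a stationary point, and it can leave $y^l$ only when $B=B_l$. This takes at least $T$ iterations under any strategy, and at least $T\,C_n^k$ in expectation under the random strategy. Theorem 2(b) follows.

Now consider the random strategy without refitting. Suppose that the run has just entered a window with excess below $2\gamma$. A block disjoint from $[n_0]$ does nothing. A block that meets $[n_0]$ in exactly one coordinate preserves the support, by Lemma 2(b). That coordinate is uniform on $[n_0]$, so by (3) and (4) the block multiplies the expected excess by at most $1-1/(n_0\kappa)$.

Choose $M$, independently of $n$, such that $2(1-1/(n_0\kappa))^M\le1/(8T)$. By Markov's inequality, $M$ such blocks bring the excess below $\gamma$, except with probability $1/(8T)$. As $n\to\infty$, a block meets $[n_0]$ exactly once with probability $\Theta(1/n)$, and more than once with probability $O(1/n^2)$. So for large $n$, the next $M$ blocks that meet $[n_0]$ all meet it exactly once, except with probability $1/(8T)$.

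Once the excess is below $\gamma$, Lemma 2(c) applies until the next window is entered. We take a union bound over at most $T$ entries. With probability at least $3/4$, every iterate has a window as its support, and each support change goes from some $S_l$ to $S_{l+1}$ using the block $B_l$.

Among the first $\lfloor T\,C_n^k/8\rfloor$ iterations, the expected number that draw the block $B_l$ of the current window is at most $T/8$. With probability at least $3/4$, there are fewer than $T/2$ of them.

Both events hold with probability at least $1/2$. In that case $F(x^t)-F^*\ge\gamma T/2=\Delta/2$ for all $t\le T\,C_n^k/8$. Moreover, a stationary point whose support is a window must be some $y^l$, and by Lemma 2(a) it is the global minimizer $y^T$. This proves Theorem 2(a). ∎
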